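\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=0.9in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\KL}{\mathrm{KL}}

\title{How Much Protected Memory Does a\\ Re-Randomizing Database Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The re-randomizing database of Valiant and Valiant hides a stored bit from a computationally unbounded virus that exports $r$ bits about an $n$-bit memory between refreshes, even if the user's key is disclosed afterwards. It assumes that some additional memory is out of the virus's reach. We determine what $m$ bits of this protected memory can buy, over all possible designs. For constant error and advantage, and for $m+5\le r\le n/(C(m+\log n))$, the largest total leakage that a database can survive is
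\[
n\,2^{m/2}+2^m,
\]
up to factors polynomial in $m+\log n$.

The upper bound is an attack that works for any key length, refresh rule and decoder. The term $n2^{m/2}$ is attained by a new, non-explicit database that forgets a little at every refresh. The term $2^m$ is attained by parities. When there is no protected memory, we show that $O(n\log n)$ leaked bits break every database, even if it refreshes after each leaked bit. The same bound holds for secret sharing among a constant number of devices that refresh their $n$-bit shares without communicating.
\end{abstract}

\section{Introduction}

A virus that can export a few bits at a time will eventually export all of a static memory. Valiant and Valiant~\cite{VV} proposed to defeat it by changing the memory. Their database holds an $n$-bit string, the user's key is a set of $k$ addresses, and the user's bit is the XOR of the entries at those addresses. Whenever $r$ bits have left the machine, the string is redrawn subject to this XOR. They bound the adversary's advantage after $t$ refreshes by $O_k(t(r/n)^{k/2})$. The guarantee is \emph{everlasting}: it survives later disclosure of the key.

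Their design requires the database to keep the addresses where the virus cannot read them. This is a strong assumption about an infected machine, so we ask how much protected memory is needed and how well it can be used. We allow the designer any encoding at all.

\begin{definition}\label{def}
A $T$-round \emph{$(n,m)$-database} has states $S_t=(X_t,Z_t)$, $1\le t\le T$, where $X_t\in\{0,1\}^n$ is \emph{exposed} and $Z_t\in\{0,1\}^m$ is \emph{protected}. It is specified by a joint distribution of a uniform bit $b$, a key $K$ of any finite length, and $S_1$; by randomized refresh maps $S_t\mapsto S_{t+1}$ that use fresh private coins; and by decoders $D_t$. Its \emph{error} is $\max_t\Pr[D_t(K,X_t)\ne b]$.

In round $t$, an adversary of \emph{rate} $r$ adaptively chooses a function $f_t:\{0,1\}^n\to\{0,1\}^r$, the \emph{virus}, and learns $f_t(X_t)$. After round $T$ it is given $K$ and guesses $b$. Its \emph{advantage} is its success probability minus $1/2$. We write $B(n,m,r)$ for the largest \emph{total leakage} $rT$ for which some $T$-round $(n,m)$-database has error at most $1/10$ and allows advantage at most $1/10$.
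\end{definition}

As in~\cite{VV}, the user reads only the exposed memory; otherwise $b$ could simply be kept in $Z_t$. The virus has no memory, does not tamper, and observes neither the refresh computation nor the user's accesses. Thus $m$ counts only the secret bits that are carried from one refresh to the next.

The XOR database has $m=\lceil\log\binom nk\rceil$, and for $k\ge2$ and $r\ge 6$ the theorem of~\cite{VV} certifies a total leakage of at most $O(2^{m/2})$. A memory that is never refreshed can withstand $\Theta(n)$. One might expect the optimum to be $n2^m$, with the adversary downloading the memory once for each guess of the protected bits. One might instead expect $n+2^m$, with the adversary first locating the protected bits and then downloading once. Neither is right. For all but very small and very large rates, the optimum is $n2^{m/2}+2^m$ up to factors polylogarithmic in that quantity.

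\section{Related Work}

Everlasting security comes from the bounded-storage model~\cite{Maurer,ADR}. Dziembowski's forward-secure storage~\cite{Dz} treats a static memory whose key is later revealed, and there the total leakage is necessarily below $n$. The analysis in~\cite{VV} belongs to a line of lower bounds for learning with limited communication or memory~\cite{Shamir,SVW}, continued for sparse parities in~\cite{KRT,GRT}. Results of that kind certify particular schemes with independent samples. They place no limit on other schemes, and we will see that independent samples are far from optimal when $2^m\ll n^2$.

The closest negative result is due to Dodis, Lewko, Waters and Wichs~\cite{DLWW}. They study a secret shared between devices that leak continually and refresh locally, and they show that information theoretic security is impossible when leakage may go on indefinitely. That statement leaves room for schemes with a long but finite lifetime, which is the kind of guarantee given in~\cite{VV}. Corollary~\ref{cor} limits this lifetime to $O(n\log n)$ rounds. We know of no earlier near-linear bound, and of no earlier tight tradeoff involving $m$. Communication between the devices changes the picture: Dziembowski and Faust~\cite{DF} obtain exponential lifetime from two communicating, separately leaking parties with no leak-free component (see also~\cite{Kazana}). Nielsen and Simkin~\cite{NS} prove lower bounds for leakage-resilient sharing without refreshes.

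Our attacks use several known tools. Removing a correlation by conditioning on independent samples appears in the bounded-storage attack of Dziembowski and Maurer~\cite{DM}. Sampling with shared exponential variables is taken from Li and El Gamal~\cite{LE}, identifying a shared sample by a growing hash from Braverman and Rao~\cite{BR}, and the halving argument from mistake-bound learning~\cite{Lit}. The new difficulty is that the virus must send a long message while the state that defines the message keeps changing and is partly invisible.

\section{The Tradeoff Between Protected Memory and Leakage}

Logarithms are to base $2$, $n\ge2$, and $L=m+\log n$. In each statement, $C$ is a sufficiently large absolute constant. Our main result is the following.

\begin{theorem}\label{main}
If $m+5\le r\le n/(CL)$, then
\[
\frac{n2^{m/2}+2^m}{CL}\ \le\ B(n,m,r)\ \le\ (n2^{m/2}+2^m)\,L^C .
\]
\end{theorem}

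Ignoring the factors of $L$, it takes two protected bits to double the lifetime until $m$ reaches $2\log n$, and one bit thereafter. The upper bound follows from a more general statement.

\begin{theorem}\label{attack}
Let $0<\eps<1/2$, $r\ge m+5$ and $rT\ge(n2^{m/2}+2^m)(L/\eps)^C$. For every $T$-round $(n,m)$-database with error $\delta$, some adversary of rate $r$ guesses $b$ with probability at least $1-\delta-\eps$.
\end{theorem}

\subsection{Matching Databases}

Our first database masks a long string with a pad selected by the protected bits, so that the virus faces $2^m$ candidates for the string. Masking alone is not enough, since a short fingerprint of the true string would identify it in every later round. We therefore also shorten the string by a random hash at each refresh, which destroys short fingerprints.

\begin{center}
\fbox{\parbox{6in}{
\textsc{The Folding Database}\smallskip

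Let $w$ be an integer parameter and $\F$ the field of size $2^{2w}$. For $a\in\F$, the \emph{fold} of $x\in\F^k$ is $h_a(x)=(x^{(i)}+ax^{(i+1)})_{i<k}\in\F^{k-1}$. Fix public tables $F_z:\{0,1\}^{n/2}\to\F^{4T}$ for $z\in\{0,1\}^m$.\smallskip

\textbf{Initialization.} Choose uniformly a vector $x_1\in\F^{4T}$, a matrix $G\in\F^{2T\times4T}$ and a string $\kappa\in\{0,1\}^{8wT}$. The key is $(G,\,Gx_1,\,\kappa,\,b\oplus\langle\kappa,x_1\rangle)$, where the inner product is over $\F_2$.\smallskip

\textbf{State.} In round $t$, $Z_t$ and $\rho_t\in\{0,1\}^{n/2}$ are fresh and uniform. The exposed memory holds $\rho_t$, the seeds $a_1,\dots,a_{t-1}$, and $e_t=x_t+F_{Z_t}(\rho_t)$, with the table entry truncated to the length of $x_t$.\smallskip

\textbf{Maintenance.} Recover $x_t$, choose a uniform $a_t\in\F$, and set $x_{t+1}=h_{a_t}(x_t)$.\smallskip

\textbf{Access.} Find an $x$ with $Gx=Gx_1$ whose image under the $t-1$ folds is $e_t+F_z(\rho_t)$ for some $z$. Unmask $b$ using $\langle\kappa,x\rangle$.
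}}
\end{center}

\begin{theorem}\label{fold}
Let $8\mid n$, $m\ge1$, $w\ge2m$ and $80wT\le n$. For some choice of tables, the folding database is a $T$-round $(n,m)$-database with error at most $2^{-w}$, against which every adversary of rate $n/8$ has advantage at most
\[
T\Big(\frac{n}{w2^m}+6\cdot2^{-n/8}+\sqrt{T2^{-w}}\Big)+2^{-w}.
\]
\end{theorem}

For $14\le m\le 2\log(n/\log n)$, taking $w=\Theta(n2^{-m/2})$ gives $\Omega(2^{m/2})$ rounds, each of which may leak an eighth of the memory. For larger $m$ it suffices to replace the sparse parities of~\cite{VV} by the parity checks of a BCH code. The analysis of that scheme uses standard methods.

\begin{proposition}\label{parity}
If $m\ge1$, $2rm\le n$ and $rT\le2^m/800$, there is an explicit $T$-round $(n,m)$-database with error $0$, against which every adversary of rate $r$ has advantage at most $1/10$.
\end{proposition}

These results concern information, not efficiency. Our attacks are computationally unbounded, the tables $F_z$ are exponentially large, and neither construction keeps the $k$-probe access of~\cite{VV}. We do not determine the exact power of $L$ in Theorem~\ref{main}, and Theorem~\ref{attack} does not cover rates below $m+5$.

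\section{Storage Without Protected Memory}

For $m=0$ a different attack works at every rate, loses only one logarithm, and forges an entire state. Throughout, closeness of distributions means total variation distance.

\begin{theorem}\label{keyless}
Let $X_1,\dots,X_T$ be any Markov chain on $\{0,1\}^n$, not necessarily time-homogeneous. Let $0<\eps<1/2$ and $T\ge C(n\log n+n/\eps^2)$. Then an adversary of rate $1$ can output a string $X'$ such that $(X_1,X')$ is $\eps$-close to $(X_1,X_T)$.
\end{theorem}

In an $(n,0)$-database, $(K,b)$ is independent of the rest of the experiment given $X_1$. Hence $D_T(K,X')=b$ with probability at least $1-\delta-\eps$, where $\delta$ is the error. A round of rate $r$ can be treated as $r$ rounds of rate $1$, so $B(n,0,r)=O(n\log n)$ for all $r$. Without a secret, re-randomization gains at most a logarithmic factor over doing nothing.

\begin{corollary}\label{cor}
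Suppose a secret is shared among $p$ devices, each of which holds $n$ bits and refreshes them with its own coins, without communication. An adversary who obtains one bit from each device per round can, after $O(n\log n+np^2/\eps^2)$ rounds, output $p$ strings that are $\eps$-close to the current shares, jointly with the secret.
\end{corollary}

\begin{proof}
Attack each device separately by Theorem~\ref{keyless}, with error $\eps/p$. Given the initial shares, the $p$ experiments are independent of one another and of the secret. The expected conditional distances therefore add.
\end{proof}

\section{Proof of Theorem~\ref{attack}}

We first outline the argument, ignoring factors of $L$. Let $\Theta=(K,b)$. The adversary wants a batch of samples from the distribution of $\Theta$ given the current state, because such a batch is nearly as useful as the state itself. The state can lose only a bounded amount of information about $\Theta$. So for any $Q$, after about $Qn$ rounds of waiting in total, it forgets the batch at a rate of at most one bit per $Q$ rounds. A hash of the batch that grows at this rate lets the virus keep recognizing it.

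The first $m$ bits of that hash must be guessed, since the virus cannot see $Z_t$. There is enough bandwidth to follow $Q$ guesses at once. The $Q$ strings being followed are all functions of one $n$-bit string, so they can be downloaded together in $n+Q$ rounds. About $2^m/Q$ repetitions are needed, for a total cost of $Qn+(n+Q)2^m/Q$. We take $Q\approx2^{m/2}$.

\subsection{Positions and Batches}

Split each round into $\lfloor r/(m+5)\rfloor$ rounds with identity refreshes between them. It then suffices to give an attack of rate $m+5$ that uses $(n2^{m/2}+2^m)(L/\eps)^{O(1)}$ rounds. The adversary's \emph{view} $\tau$ consists of its public coins and the answers so far. The virus may depend on the view. It may also use private coins, which the adversary supplies and then ignores.

A \emph{position} at time $s$ is a joint distribution of $(\Theta,\tau,S_s)$. The experiment can be continued from any position, and everything that happens later is independent of $\Theta$ given $(\tau,S_s)$. The \emph{information} of the position is $I(\Theta;S_s\mid\tau)$, which is at most $\bar n:=n+m$.

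\begin{fact}\label{mono}
Information never increases. If the adversary stops at a time $u$ determined by its view $\tau'$, then $I(\Theta;S_u\mid\tau')\le I(\Theta;S_u,\tau'\mid\tau)\le I(\Theta;S_s\mid\tau)$.
\end{fact}

\begin{fact}\label{tail}
If $y\sim p$ and $\iota=\log(p(y)/q(y))$, then $\E\max(\iota-2,0)\le\KL(p\|q)$.
\end{fact}

Indeed, $\iota+(2^{-\iota}-1)\log e$ is at least $\max(\iota-2,0)$, and $\E\,2^{-\iota}\le1$.

A \emph{batch} at time $s$ is a tuple $Y=(\Theta_1,\dots,\Theta_N)$ of fresh independent samples from the distribution of $\Theta$ given $(\tau,S_s)$.

\begin{lemma}\label{batch}
A batch satisfies $I(\Theta;S_s\mid\tau,Y)\le\bar n/N$. For $t\ge s$ it also satisfies
\[
I(Y;S_s\mid\tau,S_t)\le N\big(I(\Theta;S_s\mid\tau)-I(\Theta;S_t\mid\tau)\big).
\]
\end{lemma}

\begin{proof}
Put $\Theta_{N+1}=\Theta$. The numbers $I(\Theta_i;S_s\mid\tau,\Theta_{<i})=H(\Theta_i\mid\tau,\Theta_{<i})-H(\Theta\mid\tau,S_s)$ are nonincreasing in $i$ by exchangeability, and they sum to at most $\bar n$. This gives the first claim. The left side of the second claim is $H(Y\mid\tau,S_t)-NH(\Theta\mid\tau,S_s)$, and $H(Y\mid\tau,S_t)\le NH(\Theta\mid\tau,S_t)$.
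\end{proof}

\subsection{Slowly Forgotten Strings Can Be Exported}

Fix $0<\eta<1/2$ and let $Q=2^{\lfloor m/2\rfloor}$. For a power of two $d$, set
\[
W=2dQ,\qquad \lambda=1+\log W,\qquad A=4\lambda/\eta^2,\qquad M=\lceil2^mA/\eta\rceil .
\]
Choose the least such $d$ with $dQ\ge n+Q+1$ and $2^d\ge W^2M^2/\eta$. Then $W=O(n+Q(L+\log(1/\eta)))$ and $M=2^m(L/\eta)^{O(1)}$.

\begin{lemma}\label{window}
Fix a position at time $s$. Let $Y$ take values in a finite set $\cY$, with a prescribed distribution given $(\tau,S_s)$, and be otherwise independent of $\Theta$ and the states. Suppose that
\begin{equation}\label{slow}
I(Y;S_s\mid\tau,S_{s+j})\le\frac{j\eta}{2\lambda Q}\qquad\text{for }1\le j\le W.
\end{equation}
Then there is a $W$-round strategy that outputs at most $Q$ elements of $\cY$, together with a realization of $Y$ and an event called \emph{luck}, such that:
\begin{enumerate}
\item $Y$ and luck are determined by $(\tau,S_s)$ and fresh public coins.
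\item Luck has probability $Q/M$. It is independent of the collection consisting of $Y$, $\Theta$, all the states, and everything that happened before time $s$.
\item Given luck, the output contains $Y$ with probability $1-O(\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof $\tau$ is always the view at time $s$. Let $p_t(y)=\Pr[Y=y\mid\tau,S_t]$. The adversary publishes independent exponential variables $(E_y)_{y\in\cY}$ of mean $1$, and we take $Y$ to be the minimizer of $E_y/p_s(y)$. Then $Y$ has distribution $p_s$, and $E_Y/p_s(Y)$ is exponential with mean $1$.

\medskip\noindent\emph{Shortlists.} We claim that, except with probability $3\eta$,
\begin{equation}\label{short}
E_Y\le A\,2^{(t-s)/Q}\,p_t(Y)\qquad\text{for all }s\le t<s+W.
\end{equation}
First, $E_Y\le p_s(Y)/\eta$ except with probability $\eta$. Next, let $j$ be one of the $\lambda$ powers of two in $[1,W]$. The left side of~\eqref{slow} equals $\E\,\KL(p_s\|p_{s+j})$. By Fact~\ref{tail} and Markov's inequality,
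\[
p_s(Y)\le4\cdot2^{j/(2Q)}\,p_{s+j}(Y)
\]
except with probability $\eta/\lambda$. Finally, for $s<t\le s+j$, the distribution of $S_{t-1}$ given $(Y,\tau,S_t,\dots,S_{s+j})$ has density $p_{t-1}(Y)/p_t(Y)$ with respect to its distribution given $(\tau,S_t)$. This follows from Bayes' rule and the Markov property. So as $t$ runs backwards from $s+j$, the ratio $p_{s+j}(Y)/p_t(Y)$ is a nonnegative supermartingale starting at $1$. By the maximal inequality, it stays at most $\lambda/\eta$ except with probability $\eta/\lambda$. For $t>s$, combining these bounds at the least power of two $j\ge t-s$ gives~\eqref{short}. For $t=s$ the first bound suffices.

For $x\in\{0,1\}^n$, define the \emph{shortlist}
\[
\cL_t(x)=\big\{y:\ E_y\le A\,2^{(t-s)/Q}\Pr[Y=y\mid\tau,S_t=(x,z)]\ \text{ for some }z\big\},
\]
ignoring states of probability zero. The virus can compute $\cL_t(X_t)$, and~\eqref{short} implies that it contains $Y$. The $E_y$ are independent of $(\tau,X_t)$ and satisfy $\Pr[E_y\le c]\le c$, so
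\begin{equation}\label{size}
\E\,|\cL_t(X_t)|\le2^mA\,2^{(t-s)/Q}\le\eta M\,2^{(t-s)/Q}.
\end{equation}

\medskip\noindent\emph{Growing the tags.} The adversary publishes uniformly random functions $H_0:\cY\to[M]$ and $H_1,\dots,H_d:\cY\to\{0,1\}^5$. Luck is the event $H_0(Y)\le Q$. Items 1 and 2 are now immediate. For item 3, condition on $H_0(Y)=v^*$ for a fixed $v^*\le Q$. This does not affect the joint distribution of $\tau$, the states, the $E_y$, and the other hash values.

Each $v\in[Q]$ has a \emph{tag}, initially $(v)$. An element $y$ \emph{matches} the tag $(v,g_1,\dots,g_i)$ if $(H_0(y),\dots,H_i(y))$ equals it. The first $dQ$ rounds consist of $d$ passes through $[Q]$. When pass $i$ reaches $v$, the virus checks whether exactly one $y\in\cL_t(X_t)$ matches the tag of $v$. It answers $H_i(y)$ if so, and zero otherwise. The answer is appended to the tag.

By~\eqref{size}, the probability that in some pass $i$, at the turn of $v^*$, an element $y\neq Y$ of the shortlist agrees with $Y$ on $H_0,\dots,H_{i-1}$ is at most
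\[
\sum_{i\ge1}\frac{\eta M2^i}{M\,32^{i-1}}\le3\eta .
\]
If this does not happen and~\eqref{short} holds, then by induction $Y$ matches the final tag of $v^*$.

Also by~\eqref{size}, the union of all $W$ shortlists $\cL_t(X_t)$ has at most $WM4^d$ elements, except with probability $\eta$. In that case, two of its elements agree on all of $H_1,\dots,H_d$ with probability at most $(WM4^d)^2\,32^{-d}\le\eta$. From now on assume that none of these failures occurs. Their total probability is at most $8\eta$.

\medskip\noindent\emph{Downloading the tagged strings.} For each of the last $dQ$ rounds $t$, let $y_{v,t}(x)$ be the element of $\cL_t(x)$ that matches the final tag of $v$, or $\bot$ if there is not exactly one. Then $y_{v^*,t}(X_t)=Y$ for all these $t$. Moreover, for each $v$, all values $y_{v,t}(X_t)$ other than $\bot$ are equal.

Initially every $v\in[Q]$ is alive. In any round in which some live $v$ has $y_{v,t}(X_t)=\bot$, the virus names one such $v$, and it is discarded. Let $t_0$ be the first round without a discard. In every round $t\ge t_0$ without a discard, the virus knows $y_{v,t_0}(X_{t_0})$ for every live $v$, because this value equals $y_{v,t}(X_t)$.

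The adversary keeps a set $V$ that contains $X_{t_0}$, initially $\{0,1\}^n$. Each live $v$ partitions $V$ into classes according to the value of $y_{v,t_0}(\cdot)$. In a round without a discard there are two cases.
\begin{itemize}
\item For every live $v$, the class of $X_{t_0}$ has more than $|V|/2$ elements. The virus says so, and the adversary outputs the majority value for each live $v$. The output includes $Y$.
\item For some live $v$, that class has at most $|V|/2$ elements. Take the classes of size at most $|V|/2$ and, by a fixed rule, keep merging two groups whose total size is at most $|V|/2$. At most three groups remain, since any two together exceed $|V|/2$. The virus names $v$ and the group containing $X_{t_0}$, and that group replaces $V$.
\end{itemize}
There are at most $Q$ discards and at most $n$ halvings, so the first case occurs within $n+Q+1\le dQ$ rounds. There are at most $4Q+1\le2^{m+5}$ possible answers in each round.
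\end{proof}

\subsection{Removing the Need for Luck}

We now repeat this strategy on batches. Let $M'=2M/\eta^2$.

\begin{lemma}\label{phase}
Start from a position with information at most $J$, and let $N\ge1$ be an integer. There is a strategy that uses at most
\begin{equation}\label{cost}
\frac{2\lambda QNJ}{\eta}+\frac{WM'}{Q}
\end{equation}
rounds and ends at a fixed time $u$, with a view $\tau'$ that determines a nonempty list $\Lambda$ of at most $M'$ distributions for $\Theta$. Moreover, there is a joint distribution $P^*$ of $(\Theta,\tau',S_u)$ and a random distribution $\mu$ such that:
\begin{enumerate}
\item[(a)] under $P^*$, the triple $(\Theta,\tau',S_u)$ is $\eta$-close to the position actually reached;
\item[(b)] $P^*[\mu\notin\Lambda]=O(\eta)$;
\item[(c)] $\E_{P^*}\KL(\pi\|\mu)\le\bar n/N$, where $\pi$ is the distribution of $\Theta$ given $(\tau',S_u,\mu)$ under $P^*$.
\end{enumerate}
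\end{lemma}

\begin{proof}
Let $\alpha=\eta/(2\lambda QN)$. The strategy has $R=\lceil M/(Q\eta^2)\rceil$ \emph{windows}. Before each window, as long as there is a $j\le W$ such that idling for $j$ rounds would lower the information by more than $\alpha j$, the adversary idles for $j$ rounds. This schedule depends only on distributions, so it is deterministic. By Fact~\ref{mono}, the total idle time is at most $J/\alpha$.

When the idling stops, Lemma~\ref{batch} shows that a batch of size $N$ satisfies~\eqref{slow}, and the adversary runs Lemma~\ref{window} on it. Let $s_i$, $\tau_i$ and $Y_i$ be the starting time, starting view and batch of window $i$. For each output $y$ of that window, add $\Pr[\Theta=\cdot\mid\tau_i,Y_i=y]$ to $\Lambda$. Add one arbitrary distribution as well. Since $QR+1\le M'$, the bounds on time and list size follow.

The windows are lucky independently, so the number $\xi$ of lucky windows is binomial with mean at least $\eta^{-2}$. To define $P^*$, choose $i\in[R]$ uniformly, condition the whole experiment on luck in window $i$, and set $\mu=\Pr[\Theta=\cdot\mid\tau_i,Y_i]$. This reweights the experiment by $\xi/\E\xi$. Since $\E|\xi/\E\xi-1|\le\eta$, we get (a). Item 3 of Lemma~\ref{window} gives (b).

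For (c), fix $i$ and let $\pi_i=\Pr[\Theta=\cdot\mid\tau_i,S_{s_i}]$. The luck of window $i$ and the variables $\tau',S_u,\mu$ are all generated from $(\tau_i,S_{s_i})$ and fresh coins. So under $P^*$, the distribution of $\Theta$ given $(i,\tau_i,S_{s_i},\tau',S_u,\mu)$ is still $\pi_i$. Luck is independent of $(\tau_i,S_{s_i},Y_i)$, so
\[
\E_{P^*}\big[\KL(\pi_i\|\mu)\,\big|\,i\big]=I(\Theta;S_{s_i}\mid\tau_i,Y_i)\le\bar n/N
\]
by Lemma~\ref{batch}. Convexity of $\KL$ in its first argument gives (c).
\end{proof}

\subsection{Completing the Proof}

We obtain failure probability $\delta+O(\eps)$, which suffices after rescaling $\eps$. Set $\eta=\eps/L$. Several times we replace the current position by a nearby one and design the rest of the attack for the replacement, acting arbitrarily on views that it gives probability zero. Each replacement changes the probability of any later event by at most the distance between the two positions.

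\medskip\noindent\textbf{Step 1: reducing the information.} Suppose the information is at most $J$, where $1\le J\le\bar n$. Apply Lemma~\ref{phase} with $N=\lceil2\bar n/(\eta J)\rceil$, and let $\nu$ be the average of the distributions in $\Lambda$. By (c) and Fact~\ref{tail}, $\pi(\Theta)\le2^{J/2+2}\mu(\Theta)$ except with $P^*$-probability $\eta$. Hence, by (b),
\[
\pi(\Theta)\le M'\,2^{J/2+2}\,\nu(\Theta)
\]
except with $P^*$-probability $O(\eta)$. Modify $P^*$ by redrawing $\Theta$ from $\nu$ whenever this inequality fails. The distribution of $\Theta$ given $(\tau',S_u)$ is then pointwise at most $M'2^{J/2+3}\nu$, and $\nu$ depends only on $\tau'$. So the position reached is $O(\eta)$-close to one with information at most $J/2+3+\log M'$.

Repeat this $\lceil\log\bar n\rceil=O(L)$ times, starting from $J=\bar n$ and always capping $J$ at $\bar n$. At a total distance of $O(\eps)$, we reach a position with information at most $J=7+2\log M'$.

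\medskip\noindent\textbf{Step 2: listing the possible distributions.} Apply Lemma~\ref{phase} once more, with $N=\lceil\bar n/\eps^2\rceil$. By (c) and Pinsker's inequality, $P^*$ is $\eps$-close to the distribution obtained from it by redrawing $\Theta$ from $\mu$. Replace the position accordingly. Now $\mu\in\Lambda$ except with probability $O(\eps)$. Furthermore, $\Theta$ has distribution $\mu$ even given $\mu$, the view, the current state and the entire future.

\medskip\noindent\textbf{Step 3: choosing a decoder.} The adversary does not know which member of $\Lambda$ is $\mu$, so it imitates the true decoder on all of them. For a randomized rule $g$ from keys to bits, let $\mathrm{err}_{\mu'}(g)$ be the probability that $g(K')\ne b'$ when $(K',b')\sim\mu'$.

Run $R'=O(M'\eps^{-2}\log(M'/\eps))$ more rounds. In each, the adversary picks a uniform $\mu'\in\Lambda$. The virus draws $(K',b')\sim\mu'$ and reports whether $D_t(K',X_t)\ne b'$. Let $g^*$ be the rule that applies $D_t(\cdot,X_t)$ for a uniformly random one of these rounds $t$. Given $\Lambda$ and the states, the number of errors reported for $\mu'$ is a sum of independent indicators with mean $R'\,\mathrm{err}_{\mu'}(g^*)/|\Lambda|$. By the Chernoff bound, except with probability $\eps$ the adversary learns every $\mathrm{err}_{\mu'}(g^*)$ to within $\eps$.

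It then picks any rule $g$ whose errors are all within $\eps$ of the estimates. Such a rule exists, since $g^*$ is one. On receiving $K$ it outputs $g(K)$. By Step 2, it fails with probability
\[
\E\,\mathrm{err}_\mu(g)\le\E\,\mathrm{err}_\mu(g^*)+O(\eps).
\]
Again by Step 2, $\E\,\mathrm{err}_\mu(g^*)$ is the average error of the legitimate decoder over these rounds in the modified experiment. This is at most $\delta+O(\eps)$.

\medskip\noindent\textbf{Cost.} In each of the $O(L)$ applications of Lemma~\ref{phase}, we have $NJ\le n(L/\eps)^{O(1)}$. By~\eqref{cost}, the total number of rounds, including Step 3, is at most
\[
\Big(Qn+\frac{(n+Q)2^m}{Q}\Big)(L/\eps)^{O(1)}=(n2^{m/2}+2^m)(L/\eps)^{O(1)}.
\]
This proves Theorem~\ref{attack}.\qed

\medskip
If a database draws its exposed states independently given a fixed pair $(Z,b)$, as in~\cite{VV}, then Step 3 alone breaks it with $O((m+1)2^m)$ one-bit answers. One takes $\Lambda$ to be the distributions of $\Theta$ given each value of $(Z,b)$. The term $n2^{m/2}$ therefore requires a different kind of design.

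\section{Analysis of the Matching Databases}

We use the leftover hash lemma in the following form~\cite{DORS}. If $x$ can be guessed from some side information with probability at most $g$, and $\kappa$ is uniform and independent of both, then $\langle\kappa,x\rangle$ is $\sqrt g$-close to a uniform bit, jointly with $\kappa$ and the side information.

\subsection{Few Candidates Can Be Fingerprinted}

\begin{lemma}\label{tables}
Under the hypotheses of Theorem~\ref{fold}, there are tables with the following property. For every family of sets $U_z\subseteq\F^{4T}$ of density at most $2^{-w}$, all but a $6\cdot2^{-n/4}$ fraction of the strings $\rho$ satisfy $|\{z:F_z(\rho)\in U_z\}|<n/(2w)$.
\end{lemma}

\begin{proof}
Choose all table entries independently and uniformly, and fix a family. Each $\rho$ violates the inequality with probability at most $(2^{m-w})^{n/(2w)}\le2^{-n/4}$, independently of the others. The expected number of violations is at most $2^{n/4}$. By the Chernoff bound, there are $6\cdot2^{n/4}$ or more with probability at most $2^{-6\cdot2^{n/4}}$. The number of families is at most $2^{2^{m+8wT}}\le2^{2^{n/4}}$, so a union bound finishes the proof.
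\end{proof}

The property also holds for truncated tables, since a set of prefixes extends to a set of the same density.

\begin{proof}[Proof of Theorem~\ref{fold}]
The exposed state has at most $n/2+10wT\le n$ bits. Each fold is linear with a one-dimensional kernel, so at most $2^m|\F|^{T-1}$ vectors fold to one of the decoder's candidates. These vectors are independent of $G$. Each one other than $x_1$ passes the test $Gx=Gx_1$ with probability $|\F|^{-2T}$. So the error is at most $2^{-w}$.

For security, we may assume that the adversary is deterministic, and we add $Z_t$ and $a_t$ to its view after round $t$. Suppose that $x_t\in\F^k$ is uniform given the earlier view, and fix that view. We show that $x_{t+1}$ is nearly uniform given the next view.

The pair $(\rho_t,e_t)$ is uniform and independent of $Z_t$, and it determines the answer. For each possible answer $o$ and each $z$, let $U_{z,o}$ be the set of values of $x_t$ whose probability, given answer $o$ and $Z_t=z$, exceeds $2^w|\F|^{-k}$. These sets have density at most $2^{-w}$. For each $o$ and $e$, apply Lemma~\ref{tables} to the translates $U_{z,o}+e$, and take a union bound over the $2^{n/8}$ answers. For all but a $6\cdot2^{-n/8}$ fraction of pairs $(\rho,e)$, and for every $o$, fewer than $n/w$ values of $z$ have $e+F_z(\rho)\in U_{z,o}$. Since $Z_t$ is uniform and independent of $(\rho_t,e_t)$, the actual answer $o$ satisfies
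\[
\Pr[x_t\in U_{Z_t,o}]\le\beta:=\frac{n}{w2^m}+6\cdot2^{-n/8}.
\]
So, after moving an expected mass of at most $\beta$, the conditional distribution $p$ of $x_t$ is bounded by $2^w|\F|^{-k}$.

Let $\hat p(\gamma)=\E_{x\sim p}(-1)^{\mathrm{Tr}(\gamma\cdot x)}$ for $\gamma\in\F^k$. Parseval's identity gives $\sum_\gamma\hat p(\gamma)^2\le2^w$. Identify $\gamma$ with the polynomial $\sum_i\gamma_i\zeta^{i-1}$. The nontrivial characters of $h_a(x)$ pull back to distinct nonzero $\gamma$ that are divisible by $1+a\zeta$. A fixed nonzero $\gamma$ has this form for at most $k\le4T$ values of $a$. Hence the expected $\chi^2$-divergence of $h_{a_t}(x)$ from uniform is at most $4T2^w/|\F|=4T2^{-w}$, and the expected total variation distance is at most $\sqrt{T2^{-w}}$.

By induction on $t$, the pair consisting of the final view and $x_1$ is $T(\beta+\sqrt{T2^{-w}})$-close to a pair for which $x_{T+1}\in\F^{3T}$ is uniform given the view. For the latter pair, $x_1$ can be guessed from the view with probability at most $|\F|^{-3T}$, because $x_1$ and the seeds determine $x_{T+1}$. Revealing $G$ and $Gx_1$ raises this to at most $|\F|^{-T}\le2^{-2w}$. All these variables are independent of $(\kappa,b)$, so the leftover hash lemma bounds the remaining advantage by $2^{-w}$.
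\end{proof}

\subsection{Parities with Limited Independence}

\begin{proof}[Proof of Proposition~\ref{parity}]
For $z\in\F_{2^m}$, write $v_z=(1,z,\dots,z^{2r-1})$ as a binary vector and pad it to length $n$. By the Vandermonde determinant, any $2r$ of these vectors are linearly independent. So the signs $\chi_z(X)=(-1)^{\langle v_z,X\rangle}$ are uniform and $2r$-wise independent for uniform $X$. The key and the protected memory both hold one uniform element $Z$. Each $X_t$ is drawn uniformly subject to $\langle v_Z,X_t\rangle=b$. The refresh can read $b$ from the previous state.

Let $U\subseteq\{0,1\}^n$ have density $\alpha$. Put $\beta_z=\E[\chi_z\mid U]$, $\sigma^2=\sum_z\beta_z^2$ and $\Phi=\sum_z\beta_z\chi_z$. As in the proof of the level-one inequality (see~\cite{OD}), Khintchine's inequality gives
\[
\sigma^2=\E[\Phi\mid U]\le(\E\,\Phi^{2r}/\alpha)^{1/(2r)}\le\sqrt{2r}\,\sigma\,\alpha^{-1/(2r)}.
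\]
Thus $\sigma^2\le2r\alpha^{-1/r}$. If $U$ is the preimage of the answer of an $r$-bit virus on a uniform input, then $\E\,\alpha^{-1}\le2^r$, and so $\E\,\sigma^2\le4r$.

Consider the null experiment in which all $X_t$ are uniform and independent of $(Z,b)$, so that the advantage is zero. Let $\beta_{z,t}$ be the biases of the preimage observed in round $t$. The real distribution of $(Z,b,\text{view})$ has density $\ell=\prod_t(1+(-1)^b\beta_{Z,t})$ with respect to the null one. In the null experiment the $\beta_{Z,t}$ are martingale differences, and $\E\sum_t\beta_{Z,t}^2\le4rT/2^m\le1/200$. Also,
\[
\max(1-\ell,0)\le\Big|\sum_t\beta_{Z,t}\Big|+4\sum_t\beta_{Z,t}^2 .
\]
This is trivial if some $|\beta_{Z,t}|$ exceeds $1/2$. Otherwise it follows from $1-\ell\le-\ln\ell$ and $\ln(1+x)\ge x-x^2$. The two experiments are therefore within $\sqrt{1/200}+4/200<1/10$.
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{main}}

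The upper bound is Theorem~\ref{attack} with $\eps=1/5$. For the lower bound, the hypothesis makes $n$ large, and we may round $n$ down to a multiple of $8$.

If $m<14$, store a uniform $X$, never refresh it, and use the key $(\kappa,b\oplus\langle\kappa,X\rangle)$. By the leftover hash lemma, this withstands $n/2$ leaked bits.

If $14\le m\le2\log n$, apply Theorem~\ref{fold} with $w=\lceil\max(n2^{-m/2},4\log n)\rceil$ and $T=\lfloor n/(80w)\rfloor\ge1$. The advantage is at most $1/80+o(1)$. Holding each state for $\lfloor n/(8r)\rfloor$ rounds of rate $r$ gives total leakage at least $Tn/16=\Omega(n2^{m/2}/\log n)$.

If $m>2\log n$, Proposition~\ref{parity} gives total leakage $\Omega(2^m)$. In each of the three cases we have matched the larger of the two terms to within a factor $O(L)$.\qed

\section{Proof of Theorem~\ref{keyless}}

Here $S_t=X_t$, and we take $\Theta=X_1$. Since the virus sees the whole state, it can send a sample of $\Theta$ one bit at a time, with no tags and no waiting. Each such sample reveals as much about a future state as $\Theta$ does. That state has only $n$ bits, so $\Theta$ must soon have little left to reveal.

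For a particular view $\tau$ at time $t$, let $J(\tau)$ be the mutual information of $\Theta$ and $X_t$ conditioned on that view.

\begin{lemma}\label{sample}
Condition on a view $\tau$ at time $t$. An adversary of rate $1$ can obtain a variable $\Theta'$ such that $(\Theta',X_u)$ is distributed as $(\Theta,X_u)$ for every $u\ge t+n+1$. It uses at most $n+1$ rounds, and at most $2J(\tau)+7$ rounds in expectation.
\end{lemma}

\begin{proof}
Write $J=J(\tau)$. The strong functional representation lemma~\cite{LE} provides public coins $\Omega$, independent of $X_t$, and a function $g$ such that $(g(X_t,\Omega),X_t)$ is distributed as $(\Theta,X_t)$ and $H(g(X_t,\Omega)\mid\Omega)\le J+\log(J+1)+4$. Given $\Omega$, encode $g(X_t,\Omega)$ by a flag bit followed by the shorter of its Huffman codeword and its $n$-bit value. This is a prefix code of length at most $n+1$ and expected length at most $2J+7$. Let $c$ be the codeword, padded with zeros to length $n+1$. Call this the reference experiment.

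In round $t+j-1$, the virus draws its answer $c'_j$ from the reference distribution of $c_j$ given $\Omega$, $c_{<j}=c'_{<j}$, and the current state $X_{t+j-1}$. By induction on $j$, the triple $(\Omega,c'_{\le j},X_{t+j})$ has its reference distribution. Indeed, the draw uses the correct conditional distribution, and in both experiments the next state depends only on the current one. So $(\Omega,c',X_u)$ has the reference distribution too, and we let $\Theta'$ be the decoding of $c'$. The padding need not be sent.
\end{proof}

\begin{lemma}\label{epoch}
Let $0<\gamma\le1$, and condition on a view with value $J$. In a fixed number $O(n/\gamma)$ of rounds, an adversary of rate $1$ can reach a view whose value $J'$ satisfies $\E\sqrt{J'}\le\sqrt J/5+\sqrt\gamma/10$.
\end{lemma}

\begin{proof}
Let $N=\lceil100n/(J+\gamma)\rceil$. Since $J\le n$, we have $N(2J+7)\le710n/\gamma$. Allot $\lceil71000n/\gamma\rceil+n+1$ rounds, ending at time $u$. Consider the experiment that applies Lemma~\ref{sample} up to $N$ times in succession, starting a sample only if at least $n+1$ rounds remain. Let $\tau_i$ be the view after the $i$th sample, with $\tau_i=\tau_{i-1}$ if that sample is not started. Let $\mathcal A_i$ be the event that it is started. This event is determined by $\tau_{i-1}$.

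By Fact~\ref{mono}, each sample takes at most $2J+7$ rounds in expectation. Markov's inequality then gives $\Pr[\mathcal A_i]\ge0.99$ for every $i\le N$.

Let $J_i$ be the mutual information of $\Theta$ and $X_u$ conditioned on the particular value of $\tau_{i-1}$. On $\mathcal A_i$, the $i$th sample is a function of $\tau_i$, and by Lemma~\ref{sample} its conditional mutual information with $X_u$ is exactly $J_i$. By the chain rule,
\[
\sum_{i=1}^N\E[J_i\mathbf 1_{\mathcal A_i}]\le\sum_{i=1}^NI(\tau_i;X_u\mid\tau_{i-1})\le n .
\]
Fix an $i$ with $\E[J_i\mathbf 1_{\mathcal A_i}]\le n/N$. The actual adversary follows the experiment up to the view $\tau_{i-1}$ and then idles until time $u$, so that $J'=J_i$. Fact~\ref{mono} gives $\E J_i\le J$. Applying Cauchy--Schwarz on $\mathcal A_i$ and on its complement,
\[
\E\sqrt{J'}\le\sqrt{n/N}+\sqrt{J/100}\le\sqrt J/5+\sqrt\gamma/10.\qedhere
\]
\end{proof}

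Initially $J\le n$. After $\lceil\log n\rceil$ applications of Lemma~\ref{epoch} with $\gamma=1$, we have $\E\sqrt J\le1$. Now apply it with $\gamma=4^{-j}$ for $j=1,\dots,\lceil\log(1/\eps)\rceil$. By induction, $\E\sqrt J\le2^{-j}$ after step $j$. The total number of rounds is $O(n\log n+n/\eps^2)$, and idling until time $T$ cannot increase $J$. Finally, the adversary draws $X'$ from the distribution of $X_T$ given its view. By Pinsker's inequality, $(X_1,X')$ is within $\E\sqrt J\le\eps$ of $(X_1,X_T)$.\qed

\end{document}
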